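# Causal Representation of Nonparametric Point Processes from Event Times Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning for point processes asks whether latent event streams, and the influences among them, can be recovered from an unknown mixture. Existing guarantees assume linear intensities, a generic mixing map and several environments. We show that the event times of one environment suffice, even when every label has been erased. Each latent intensity may be any smooth positive function of the whole history that does not jump when an event occurs. Under a unique-continuation condition, which holds for all analytic models and for generic smooth ones, we prove that two models produce the same observations if and only if they have a common quotient. Hence the number of latent processes, their intensities and their causal graph are identifiable up to permutation exactly when no latent processes can be merged. We prove the same characterization for linear Hawkes processes, including exponential and power-law kernels, and derive consequences for likelihood-based estimation.

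## 1 Introduction

Event data often record when something happened without recording its source. An electrode pools the spikes of several neurons, and an anonymous market feed pools the orders of several traders. The causal variables are the individual streams, and they have to be learned together with their interactions.

Ren, Wang and Huang (2026) formulated this task as causal representation learning for latent point processes. They study linear Hawkes intensities under a generic, possibly non-invertible mixing, in the limit of fine time resolution, using as many environments as there are latent processes. They leave nonparametric intensities open. We address that question under every mixing that leaves the events visible, including the one that makes all events look alike.

At first sight the question has a negative answer. A pooled stream is itself a point process with some intensity, so a single nonparametric latent process explains it perfectly. However, each observed event carries information about the hidden labels of earlier events, and the intensity of the pooled stream therefore jumps at that event. We assume that true influence builds up continuously, at any speed. The jumps must then be explained by latent labels, and we prove that there is only one minimal explanation.

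**Contributions.**

- We give a necessary and sufficient condition for identifying nonparametric latent point processes (Theorem 2). No interventions, stationarity, acyclicity or knowledge of the number of processes are required. The condition holds generically on every graph with at most one childless node (Theorem 3).
- We treat standard models whose intensities do jump: linear Hawkes processes (Theorem 1) and nonlinear Hawkes processes with entire links and kernels (Theorem 4).
- We show that maximum likelihood on unlabeled times is consistent, and give a condition under which erasing the labels keeps the Fisher information nonsingular (Section 5).

## 2 Related Work

**Causal representation learning for time series.** Temporal identifiability results usually combine an invertible mixing with sufficient variability of the latent law (Yao, Chen and Zhang, 2022). In continuous time, Wang et al. (2026) identify latent diffusions from two noise regimes under a diffeomorphic mixing. The closest work is Ren, Wang and Huang (2026), described above.

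**Pooled and unlabeled processes.** Identifiability of functions of Markov chains goes back to Blackwell and Koopmans (1957). Markov-modulated Poisson processes with distinct rates are identifiable (Rydén, 1996). Markovian arrival processes, whose hidden state may jump at an event, are not (Ramírez-Cobo, Lillo and Wiper, 2010). This contrast is the nearest finite-state precedent for our result. Requadt and Li (2026) study pooled measurements of interacting Markov chains. For Hawkes processes, Stomakhin, Short and Bertozzi (2011) impute missing labels, and Bonnet et al. (2024) identify parametric models superposed with Poisson noise. We know of no earlier theorem that recovers an interacting nonparametric network from unlabeled times.

**Tools.** Recovering atoms from moments is Prony's method. Our quotients and refinements adapt lumpability (Kemeny and Snell, 1960), probabilistic bisimulation (Larsen and Skou, 1991) and color refinement of graphs. The pigeonhole step in Appendix C.2 follows an idea used by Lovász (2006) for twin-free weighted graphs.

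## 3 Problem Setup: Causal Representation with Unlabeled Events

### 3.1 Preliminaries and notations

Fix a horizon $T\in(0,\infty]$ and a set $V$ of $p$ *types*, one for each latent process. A history is a word $c=c_1\cdots c_n\in V^n$ together with times $s\in[0,T)^n$, listed in any order. Maps on types act on words letter by letter. Write

$$D_n=\{(t,s):0<t<T,\ 0<s_m<t\text{ for all }m\}.$$

Let $\bar D_n$ be its closure in $[0,T)^{1+n}$, and let $D_n^<$ be the part of $D_n$ where $s_1<\dots<s_n$. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

### 3.2 A generative model for mixed point processes

**Definition 1 (Model).** A model $\Theta=(V,\lambda,f)$ consists of intensities $\lambda_i(t\mid c,s)>0$, $i\in V$, and an arbitrary map $f$ from $V$ to a set of *marks*. The intensities are unchanged when the pairs $(c_m,s_m)$ are permuted or when a pair with $s_m\ge t$ is deleted.

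The latent process $N$ starts empty at time $0$ and has these conditional intensities. The observation $O$ is the sequence of pairs $(s_m,f(c_m))$, up to the explosion time if there is one. Two models are *equivalent* if $O$ has the same law under both.

When $f$ is constant, only the event times are observed. We write $\lambda_B=\sum_{i\in B}\lambda_i$ and $\Lambda=\lambda_V$. The *causal graph* has an edge $j\to i$ if deleting the events of type $j$ from some history changes $\lambda_i$. This is the local independence graph (Didelez, 2008), with cycles and self-loops allowed.

The history $(c,s)$ on $[0,t]$ has density (Daley and Vere-Jones, 2003, §7.3)

$$L_c(t,s)=\prod_{m=1}^n\lambda_{c_m}(s_m\mid c,s)\,\exp\Big(-\int_0^t\Lambda(u\mid c,s)\,du\Big).\tag{1}$$

In every class considered below, $L_c$ is continuous on $D_n^<$. Equivalence then means that, for every word $y$ of marks,

$$\sum_{f(c)=y}L_c=\sum_{\tilde f(\tilde c)=y}\tilde L_{\tilde c}\quad\text{on }D_n^<.\tag{2}$$

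**Binned mixtures.** Ren, Wang and Huang observe $O_k^\Delta=g\big(N((k-1)\Delta,k\Delta]\big)$ and let $\Delta\to0$. Let $g:\mathbb N^p\to\mathbb R^d$ be any map with $g(e_i)\ne g(0)$ for every unit vector $e_i$. As $\Delta\to0$, we have $O_1^\Delta\to g(0)$ almost surely. The time and value of the $m$-th output different from $g(0)$ converge to $(s_m,g(e_{c_m}))$. Thus two models whose binned laws agree along a sequence $\Delta\to0$ are equivalent, with $f(i)=g(e_i)$. Our results apply to every such $g$.

**Assumption 1.** For every type $i$ and word $c$, the function $(t,s)\mapsto\lambda_i(t\mid c,s)$ satisfies:

1. (No instantaneous influence) It is continuous on $[0,T)^{1+n}$, including at $s_m=t$.
2. (Smoothness) It is $C^\infty$ on $D_n$.

An example is $\lambda_i=\psi_i\big(t,\sum_{s_m<t}\phi_{ic_m}(t-s_m)\big)$ with smooth vector-valued kernels vanishing at $0$ and any smooth positive $\psi_i$, such as a neural network. Inhibition, higher-order interactions and infinite memory are allowed.

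## 4 Identifiability Theory

We first describe an ambiguity that no method can remove, and then show that it is the only one. Proofs are in Appendices B and C.

### 4.1 Maximally identifiable quotients

**Definition 2 (Merging).** A surjection $\pi:V\to\bar V$ is a *merging* if, for every fiber $B$, the mark $f$ is constant on $B$ and $\lambda_B(t\mid c,s)$ depends on $c$ only through $\pi(c)$. These sums define a model on $\bar V$, called a *quotient* of $\Theta$. A model is *reduced* if every merging is a bijection.

We call $\Theta$ *identifiable* in a class if every equivalent model in that class with at most $p$ types is a relabeling of $\Theta$.

**Lemma 1.** *A model is equivalent to each of its quotients and has a reduced quotient. A model that is not reduced is equivalent to a model with fewer types, and to a continuum of models with $p$ types.*

### 4.2 Geometry of coincident events

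Under Assumption 1.1, the densities are continuous on $\bar D_n$, so (2) extends to coincident times. Events placed at time $t$ do not influence one another. Hence

$$L_{c\,i_1\cdots i_r}\big(t,(s,t,\dots,t)\big)=L_c(t,s)\prod_{l=1}^r\lambda_{i_l}(t\mid c,s).\tag{3}$$

Summing over all labels shows that the law of $O$ determines

$$M_r(t,s)=\sum_{c\in V^n}L_c(t,s)\,\Lambda(t\mid c,s)^r,\qquad r=0,1,2,\dots\tag{4}$$

The sequence $(M_r)$ is a positive combination of finitely many points on the moment curve, and such a combination has a unique decomposition. The observed law therefore reveals the values of the hidden total intensity and their weights. Two problems remain. Different labelings may give the same value, and the decomposition does not say which labeling belongs to which value.

### 4.3 Identifying linear intensities

Let $T=\infty$ and

$$\lambda_i(t\mid c,s)=\mu_i+\sum_{s_m<t}\phi_{ic_m}(t-s_m),\qquad \mu_i>0.\tag{5}$$

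The kernels are nonnegative, continuous on $[0,\infty)$ and integrable, and the matrix $(\int\phi_{ij})$ has spectral radius below one. Write $\phi_{Bj}=\sum_{i\in B}\phi_{ij}$. A partition that respects the marks is a merging exactly when each $\phi_{Bj}$ depends only on $B$ and the block of $j$.

**Theorem 1 (Linear identifiability).** *Consider either of the following classes of models (5):*

*(a) all kernels vanish at $0$;*

*(b) all kernels are real-analytic on $(0,\infty)$.*

*Two models in the class are equivalent if and only if they have a common quotient. In particular, a model is identifiable if and only if it is reduced. The same holds when the stationary processes are observed.*

Class (a) needs no differentiability and allows delays and compact supports. Class (b) contains the exponential and power-law kernels.

### 4.4 Identifying fully nonparametric intensities

**Definition 3 (Tameness).** A model satisfying Assumption 1 is *tame* if, for all $B,B'\subseteq V$ and $c,c'\in V^n$, the function $\lambda_B(t\mid c,s)-\lambda_{B'}(t\mid c',s)$ is either identically zero or nowhere flat on $D_n$.

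Every such model whose intensities are real-analytic on $D_n$ is tame. The following is our main result.

**Theorem 2 (Nonparametric identifiability).** *Let $\Theta$ and $\tilde\Theta$ satisfy Assumption 1, with any numbers of types and any mixing maps, and let $\Theta$ be tame. Then they are equivalent if and only if they have a common quotient.*

*Consequently, $\Theta$ is identifiable if and only if it is reduced. In that case $\Theta$ is a quotient of every equivalent model satisfying Assumption 1. The law of $O$ then determines $p$, as the least possible number of types, and determines the intensities, the mixing and the causal graph up to one permutation.*

Tameness is required only of the true model. No rescaling or component-wise transformation remains in the conclusion.

**The intuition of the theorem.** Equation (4) groups the hidden labelings by their total intensity, and tameness lets us follow each group across points where values cross. Once the groups are known, coincident events can be counted group by group, which yields a finer grouping. We repeat this until nothing changes. Symmetries may still hide the type of an isolated event, so we compare it with a long reference history containing every type. Finally we move the reference events to the present, where they have no influence.

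The hypotheses hold generically. Let $\kappa$ be continuous, zero on $(-\infty,0]$, and positive and analytic on $(0,T)$. Given a model, perturb it along its own edges:

$$\lambda_i^\theta(t\mid c,s)=\lambda_i(t\mid c,s)+\theta_i+\sum_{j\to i}\theta_{ij}\sum_{m:\,c_m=j}\kappa(t-s_m).\tag{6}$$

**Theorem 3 (Generic identifiability).** *Start from any model satisfying Assumption 1. For Lebesgue-almost every $\theta$ with positive entries, model (6) is tame and has the same graph. It is identifiable if and only if no two childless types have the same mark.*

Jumps can also be allowed in a class of nonlinear models. It contains exponential and probit links with signed exponential kernels.

**Theorem 4 (Nonlinear intensities with jumps).** *Let $T=\infty$ and consider models*

$$\lambda_i(t\mid c,s)=\psi_i\Big(\sum_{s_m<t}\phi_{ic_m}(t-s_m)\Big).$$

*Here the unknown $\psi_i$ and $\phi_{ij}$ are entire and real on $\mathbb R$, with $\psi_i>0$ on $\mathbb R$ and $\phi_{ij}(a)\to0$ as $a\to+\infty$. If the $p$ functions $\sum_i\psi_i\circ\phi_{ij}$, $j\in V$, are distinct, then the model is identifiable in this class.*

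This identifies the intensities. Scale can of course be traded between a link and its kernels.

### 4.5 From identifiability to checkable conditions

**Proposition 4.1.** *Start from the partition of $V$ by marks. Repeatedly split each block according to the single-event responses $\big(\lambda_B(\cdot\mid j,\cdot)\big)_B$ of its members $j$, where $B$ ranges over the current blocks. If this ends in singletons, the model is reduced. For linear Hawkes models the converse also holds.*

In particular, a model is reduced under every mixing if the $p$ functions $\Lambda(\cdot\mid j,\cdot)$ are distinct. If it is also tame, then by (4) with $n=1$, the number $p$ is the rank of the Hankel matrix $(M_{k+l}(t,s))_{k,l\ge0}$ at a generic point.

**A single trajectory.** Suppose the intensities are bounded and time-homogeneous, with memory at most $A<\infty$. Silences of length $A$ recur almost surely and are visible in $O$. After each one, the process restarts from an empty history. One infinite trajectory therefore determines the law needed for Theorem 2 with $T=A$.

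## 5 Estimating the Latent Process

Let $T<\infty$ and suppose we observe independent records of unlabeled times. A record $s$ has likelihood $\sum_cL_c(T,s)$. This is the quantity that a variational autoencoder bounds when its encoder proposes labels. In this section all models satisfy Assumption 1 and $\varepsilon\le\lambda_i\le C(1+n)$, for fixed $\varepsilon,C>0$.

**Proposition 5.1 (Consistency).** *Let $\mathcal K$ be a class with a bounded number of types, compact under locally uniform convergence of the intensities. Suppose the true model $\Theta\in\mathcal K$ is tame and reduced. Almost surely, every limit point of the maximum likelihood estimators over $\mathcal K$ has $\Theta$ as a quotient.*

Thus, in the limit, fitting too many types can only split true types. It cannot mix them.

**Proposition 5.2 (Fisher information).** *Let $\lambda^\vartheta$ be a parametric family whose gradient $\nabla_\vartheta\lambda^\vartheta$ is continuous in $(\vartheta,t,s)$ and bounded by $C(1+n)$. Suppose the model at $\vartheta_0$ is tame and its $p$ functions $\Lambda(\cdot\mid j,\cdot)$ are distinct. Then the Fisher information matrices of the labeled and unlabeled data at $\vartheta_0$ have the same null space.*

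## 6 Examples

In these examples $f$ is constant and $\kappa(a)=e^{-1/a}\mathbf 1_{a>0}$.

**Symmetric sources can be identifiable.** Take two independent copies of one process, with $\lambda_i=\psi\big(\sum_{c_m=i}\kappa(t-s_m)\big)$ for $i=1,2$, where $\psi$ is positive, analytic and not affine. Merging the types would force $\psi(x+y)+\psi(0)=\psi(x)+\psi(y)$ for small $x,y>0$, so $\psi$ would be affine. The model is therefore identifiable, although the test in Proposition 4.1 does not separate its types.

**Continuity cannot be dropped.** The model $\lambda_1=\lambda_2=1+\sum_{c_m=1}\kappa(t-s_m)$ is tame and reduced. It is equivalent to the one-type model with intensity $M_1/M_0$. That intensity is smooth on $D_n$ and violates only Assumption 1.1: at an event it jumps to $M_2/M_1$.

**Tameness cannot be dropped.** Let $T=4$, and let $\alpha,\beta\ge0$ be nonzero smooth functions supported in $(0,1)$ and $(2,3)$, respectively. Put

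$$\lambda_1=\lambda_2=1+\sum_m\gamma_{c_m}(s_m)\kappa(t-s_m),$$

with $(\gamma_1,\gamma_2)$ equal to $(\alpha,\beta)$ or $(\alpha+\beta,0)$. Both models are reduced, and their graphs differ. Swapping the labels of all events after time $3/2$ turns one into the other.

**A fixed bin width does not suffice.** For $T=\infty$ and small $\epsilon$, the time change $t\mapsto t+\epsilon\sin(2\pi t/\Delta)$ preserves Assumption 1, analyticity and all counts in bins of width $\Delta$. It changes the intensities in general.

## 7 Concluding Remark

When influence is not instantaneous, the event times of a tame model determine it up to mergings. This answers the identifiability question for nonparametric intensities within that class, from one environment and under arbitrary mixing of the labels.

Several cases remain open. We do not treat invisible events or hard refractory periods. Theorem 1 omits kernels that both jump at zero and fail to be analytic, such as the rectangular kernel. We also prove no nonparametric rates. Nearly coincident events are rare, so the sample size needed may grow quickly with $p$.

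---

## A Useful Lemmas

**Lemma A.1 (Separation of smooth branches).** *Let $D$ be a connected open subset of a Euclidean space. Let $u_k,\tilde u_l:D\to\mathbb R^q$ be finitely many smooth maps, with continuous positive weights $w_k,\tilde w_l$. Suppose that each $u_k-u_{k'}$ is identically zero or nowhere flat, and that*

$$\sum_kw_kP(u_k)=\sum_l\tilde w_lP(\tilde u_l)\quad\text{on }D$$

*for every polynomial $P$. Then $\sum_{k:u_k\equiv u}w_k=\sum_{l:\tilde u_l\equiv u}\tilde w_l$ for every map $u$.*

*Proof.* After adding the weights of equal maps, we may assume the $u_k$ are distinct. Polynomials interpolate any function on a finite set, so at each $x\in D$,

$$\sum_kw_k(x)\,\delta_{u_k(x)}=\sum_l\tilde w_l(x)\,\delta_{\tilde u_l(x)}.\tag{7}$$

Fix $l$. By positivity, the finitely many closed sets $E_k=\{\tilde u_l=u_k\}$ cover $D$. Their boundaries are nowhere dense, so the closures in $D$ of their interiors also cover $D$.

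The map $\tilde u_l-u_k$ is flat on the closure of the interior of $E_k$. If two of these closures met, some $u_k-u_{k'}$ would be flat at a point. They are therefore disjoint, and by connectedness one of them is $D$. Thus $\tilde u_l\equiv u_k$ for some $k$.

The $u_k$ take distinct values on a dense set. There the claim follows from (7), and it extends by continuity. ∎

**Lemma A.2 (Borel, 1897).** *If $h_1,\dots,h_r$ are entire functions and no $h_k-h_l$ with $k\ne l$ is constant, then $e^{h_1},\dots,e^{h_r}$ are linearly independent over $\mathbb C$.*

This fails for functions holomorphic only on a disc. The next lemma is a substitute, in the spirit of Ax (1971).

**Lemma A.3 (Finitely many exceptional exponents).** *Let $Y$ be a finite-dimensional complex space of holomorphic functions of $\tau$ on a disc, all vanishing at its center. For every $r$ there is a finite set $E\subset Y$ such that, for $u_1,\dots,u_r\in Y$, the functions $e^{u_k}$ are linearly independent whenever $u_k-u_l\notin E$ for all $k\ne l$.*

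*Proof.* Let $X_q$ be the set of $(a,u)\in(\mathbb C\setminus\{0\})^q\times Y^q$ such that $e^{u_1},\dots,e^{u_q}$ are independent and $\sum_ka_ke^{u_k}=1$. Dividing a minimal dependent family by one of its members gives a point of some $X_q$ with $q<r$. It suffices to prove that $X_q$ is finite.

The Taylor coefficients of $e^u$ at the center are polynomials in $u\in Y$. So $X_q$ is the intersection of a Zariski-closed set and a Zariski-open set. If it is infinite, it contains an irreducible algebraic curve. Then $a$ and $u$ become meromorphic functions on a compact Riemann surface. Since $u$ determines $a$, the map $u$ is nonconstant and has a pole.

Let $\zeta$ be a local coordinate at that pole, and let $J\ne\emptyset$ be the set of indices $k$ for which $u_k$ has a pole there. For $\tau$ outside a discrete set, each scalar function $\zeta\mapsto u_k(\zeta)(\tau)$ with $k\in J$ has a pole.

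Exponentials of distinct principal parts $Q_k$ are linearly independent over meromorphic germs. Indeed, divide a shortest relation by its first term and differentiate. This forces $w'/w=-(Q_k-Q_1)'$ for some meromorphic $w\ne0$ and some $k\neq1$. The left side has at most a simple pole, while the right side has a pole of order at least two.

It follows that $\sum_{k\in J}a_k(\zeta)e^{u_k(\zeta)(\tau)}=0$. By the identity theorem this holds on a fixed punctured disc in $\zeta$, and by continuity it holds for all $\tau$. This contradicts the independence in the definition of $X_q$. ∎

## B Proof of Supportive Results

### B.1 Proof of Lemma 1

Let $\pi$ be a merging, and fix $\bar c\in\bar V^n$ and increasing times. The exponential factor in (1) is the same for all $c$ with $\pi(c)=\bar c$. Summing over $c_n$, then $c_{n-1}$, and so on, gives $\sum_{\pi(c)=\bar c}L_c=\bar L_{\bar c}$. This proves equivalence.

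Mergings compose, so a quotient with the fewest types is reduced. If $\pi$ is not injective, choose a positive probability vector $(q_i)$ on each fiber. The intensities $q_i\bar\lambda_{\pi(i)}(t\mid\pi(c),s)$ form a continuum of models on $V$ with the same quotient. ∎

### B.2 Proof of Proposition 4.1

The fibers of any merging refine the partition by marks. Suppose they refine the current partition. Then each current block $B$ is a union of fibers, so $\lambda_B(\cdot\mid j,\cdot)$ is the same for merged types $j$. Hence the fibers also refine the next partition. This proves the first claim.

In the linear case, $\phi_{Bj}$ is constant in $j$ on each block of the final partition, so that partition is a merging. ∎

## C Proof of Main Identifiability Theory

Lemma 1 gives the "if" direction of the quotient criterion in Theorems 1 and 2. It also shows that a model that is not reduced is not identifiable. If $\Theta$ is reduced, a common quotient is a relabeling of $\Theta$, so an equivalent model with at most $p$ types is also a relabeling. For these two theorems it therefore remains to construct a common quotient of two equivalent models.

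Put $U=V\sqcup\tilde V$ and $\mathcal W_n=V^n\sqcup\tilde V^n$. We drop tildes, since a word determines the model it belongs to. Call a set $K\subseteq\mathcal W_n$ *balanced* if

$$\sum_{c\in K\cap V^n}L_c=\sum_{c\in K\cap\tilde V^n}L_c.$$

The identity is required on $\bar D_n$ under Assumption 1.1, and on $D_n^<$ otherwise. By positivity, a nonempty balanced set contains words of both models.

### C.1 Proof of Theorem 1

Set $\phi_{ij}=0$ when $i$ and $j$ belong to different models. It suffices to find a partition of $U$ that respects the marks and satisfies, for every block $B$,

$$\phi_{Bj}\text{ depends only on the block of }j,\qquad\sum_{i\in B\cap V}\mu_i=\sum_{i\in B\cap\tilde V}\mu_i.\tag{8}$$

Each block then meets both models, and the blocks are the types of a common quotient.

**Class (a).** Here Assumption 1.1 holds. Put $\rho_j=\exp(-\sum_i\int\phi_{ij})$. For a finitely supported complex function $z(v,y)$ of a time $v\ge0$ and a mark $y$, define by backward recursion

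$$H_j(s)=\sum_{v>s}\sum_{i\in U}z(v,f(i))\,\phi_{ij}(v-s)\,\rho_ie^{H_i(v)}.$$

These are entire functions of the values of $z$, and they vanish at $z=0$.

As $t\to\infty$, the ratio $L_c(t,s)/L_\emptyset(t)$ tends to $\prod_m\rho_{c_m}\lambda_{c_m}(s_m\mid c,s)$. The observed law therefore determines the left side of

$$\sum_{n\ge0}\frac1{n!}\sum_{s}\sum_{c\in V^n}\prod_mz(s_m,f(c_m))\,\rho_{c_m}\lambda_{c_m}(s_m\mid c,s)=\exp\Big(\sum_v\sum_{j\in V}z(v,f(j))\,\mu_j\rho_je^{H_j(v)}\Big).$$

Here each $s_m$ ranges over the times in the support of $z$. To verify the identity, first sum over the numbers of events of each type at the latest time $v$. This gives $\exp\big(\sum_iz(v,f(i))\rho_i\lambda_i(v)\big)$. By (5), that is a baseline factor times one factor for each earlier event. Absorb those factors and continue backward. The same calculation with $|z|$ proves absolute convergence.

Comparing the coefficients of $z(0,y)$ in the exponents for the two models gives

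$$\sum_{j\in V,\,f(j)=y}\mu_j\rho_je^{H_j(0)}=\sum_{j\in\tilde V,\,f(j)=y}\mu_j\rho_je^{H_j(0)}.\tag{9}$$

Put $j$ and $k$ in the same block if $f(j)=f(k)$ and $H_j(0)=H_k(0)$ for all $z$. For blocks with a given mark, the functions $z\mapsto e^{H_j(0)}$ are linearly independent. To see this, choose one finite support that distinguishes the blocks, restrict to a generic complex line through $0$, and apply Lemma A.2. Thus (9) holds block by block.

Let $j$ and $k$ share a block, and take $z$ supported at times $\ge v>0$. The coefficient of $z(v,y)$ in $H_j(0)-H_k(0)$ is

$$\sum_{f(i)=y}\big(\phi_{ij}(v)-\phi_{ik}(v)\big)\rho_ie^{H_i(v)}=0.$$

Since $H_i(v)$ is $H_i(0)$ for a shifted $z$, independence gives $\sum_{i\in B}\rho_i\phi_{ij}=\sum_{i\in B}\rho_i\phi_{ik}$ for every block $B$.

To obtain (8), it remains to show that $\rho$ is constant on blocks. Define

$$x_j^{(0)}=0,\qquad x_j^{(r+1)}=\exp\Big(\sum_i\rho_ix_i^{(r)}\int\phi_{ij}\Big).$$

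By induction, $x^{(r)}$ is constant on blocks. In the branching representation (Hawkes and Oakes, 1974), $\rho_jx_j^{(r)}$ is the probability that generation $r$ of a type-$j$ cluster is empty. This tends to $1$ by subcriticality. Hence $1/\rho=\lim_rx^{(r)}$ is constant on blocks.

**Class (b).** Call a partition of $U$ *valid* if, for all blocks $B_1,\dots,B_n$, the set of words with $c_m\in B_m$ for every $m$ is balanced. The partition by marks is valid by (2). We show how to refine a valid partition.

Choose real numbers $z_i$, constant on blocks, such that $\sum_iz_i\phi_{ij}=\sum_iz_i\phi_{ik}$ only if $\phi_{Bj}=\phi_{Bk}$ for all blocks $B$. This excludes only finitely many proper subspaces. Put $A_{ij}=\phi_{ij}(0)$ and, for $x\in\mathbb R^U$,

$$q_r(x)=\sum_{i_1,\dots,i_r}\prod_{l=1}^rz_{i_l}\Big(x_{i_l}+\sum_{k<l}A_{i_li_k}\Big).$$

Then $q_0=1$ and $q_{r+1}(x)=\sum_iz_ix_iq_r(x+A_{\cdot i})$. Let $\eta(\tau)$ be the holomorphic solution near $0$ of

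$$\eta_i'=z_i\exp\Big(\sum_kA_{ki}\eta_k\Big),\qquad\eta(0)=0.$$

The derivatives of $e^{\langle x,\eta(\tau)\rangle}$ at $0$ obey the same recursion as $q_r$. Hence $e^{\langle x,\eta(\tau)\rangle}=\sum_rq_r(x)\tau^r/r!$.

Let $K$ be the set of words of length $n$ with prescribed blocks. Append $r$ events at increasing times just after $t$, weight them by $\prod_lz_{i_l}$, and let their times and the end of the observation window decrease to $t$. Validity gives

$$\sum_{c\in K}\pm L_c(t,s)\,q_r\big(\lambda(t\mid c,s)\big)=0.$$

The sign indicates the model, and $\lambda$ is extended by zero to the types of the other model. Summing over $r$ gives $\sum_{c\in K}\pm L_ce^{\langle\lambda,\eta\rangle}=0$. The case $n=0$ shows that the baseline parts of the exponents agree in the two models. Cancelling them leaves

$$\sum_{c\in K}\pm L_c(t,s)\exp\Big(\sum_mv_{c_m}(t-s_m)\Big)=0,\qquad v_j(a)=\sum_i\phi_{ij}(a)\,\eta_i.\tag{10}$$

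Each $v_j$ is an analytic, integrable function with values in $Y=\operatorname{span}(\eta_i)$. Suppose the difference of two exponents in (10) is constant on $D_n^<$. Then each $v_{c_m}-v_{c'_m}$ is constant, and hence zero by integrability.

Group the words in (10) by the sequence $(v_{c_m})_m$. Differences of exponents between groups are nonconstant and analytic. On a dense subset of $D_n^<$, they therefore avoid the finite set of Lemma A.3. The coefficient of each group vanishes there, and everywhere by continuity.

Thus splitting the blocks according to $v_j$ gives another valid partition. Repeat until no block splits. Since $\partial_\tau v_j|_{\tau=0}=\sum_iz_i\phi_{ij}$, the final partition satisfies the first condition in (8). The second follows from validity with $n=1$ and $t\to0$.

**Stationary observations.** The stationary marked process is a Poisson cluster process. Its law determines the intensity measure of its clusters, viewed as point configurations (Daley and Vere-Jones, 2008, §10.2). Keeping the clusters whose first point is positive gives the process started empty, so the preceding arguments apply. Conversely, a merging maps clusters to clusters of the quotient, and so preserves the stationary observed law. ∎

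### C.2 Proof of Theorem 2

Quotients inherit Assumption 1 and tameness. We may therefore assume that both models are reduced, and must show that they differ by a relabeling.

Call a family of equivalence relations $\sim$, one on each $\mathcal W_n$, *admissible* if:

- **(H)** $c\sim c'$ implies $c\circ\iota\sim c'\circ\iota$ for every injection $\iota:\{1,\dots,k\}\to\{1,\dots,n\}$;
- **(B)** every class is balanced.

By (2), symmetry and continuity, the relation "$c$ and $c'$ have the same marks" is admissible.

**Step 1: refinement.** Let $\sim$ be admissible. For $c\in\mathcal W_n$ and a class $K\subseteq\mathcal W_{n+1}$, put

$$u_c^K(t,s)=\sum_{i:\,ci\in K}\lambda_i(t\mid c,s),\qquad u_c=(u_c^K)_K,$$

where $i$ ranges over the types of the model of $c$. Define $c\sim'c'$ if $c\sim c'$ and $u_c\equiv u_{c'}$ on $D_n$. We claim that $\sim'$ is admissible.

For (B), fix a class $K_0\subseteq\mathcal W_n$ and classes $K_1,\dots,K_r\subseteq\mathcal W_{n+1}$. By (H), the set

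$$\{c\,i_1\cdots i_r:\ c\in K_0,\ ci_l\in K_l\text{ for all }l\}$$

is a union of classes, so it is balanced. Setting its last $r$ times equal to $t$ and using (3) gives

$$\sum_{c\in K_0\cap V^n}L_c\prod_lu_c^{K_l}=\sum_{c\in K_0\cap\tilde V^n}L_c\prod_lu_c^{K_l}.$$

These products include all monomials in $u_c$. For $c,c'\in V^n$, tameness shows that $u_c-u_{c'}$ is zero or nowhere flat. The domain $D_n$ is convex, so Lemma A.1 applies. Each $\sim'$-class in $K_0$ is therefore balanced on $D_n$, and on $\bar D_n$ by continuity.

For (H), let $c\sim'c'$, and put $d=c\circ\iota$ and $d'=c'\circ\iota$. Then $d\sim d'$. For a class $K\subseteq\mathcal W_{k+1}$, the set $\{wi\in\mathcal W_{n+1}:(w\circ\iota)i\in K\}$ is a union of $\sim$-classes. Summing $u_c=u_{c'}$ over these classes gives

$$\sum_{i:\,di\in K}\lambda_i(t\mid c,s)=\sum_{i:\,d'i\in K}\lambda_i(t\mid c',s).$$

Let $s_m\to t$ for every $m$ outside the image of $\iota$. By Assumption 1.1 those events disappear, which leaves $u_d^K\equiv u_{d'}^K$. Hence $d\sim'd'$.

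**Step 2: a stable relation.** Iterate Step 1, starting from equality of marks. On each finite set $\mathcal W_n$, the relations are eventually constant. Their limit, denoted again by $\sim$, is admissible, respects marks, and satisfies

$$c\sim c'\ \Longrightarrow\ u_c\equiv u_{c'}.\tag{11}$$

**Step 3: a reference word.** Call $i,j\in V$ *twins* if $wi\sim wj$ for every word $w$ over $V$. This is an equivalence relation, and twins have equal marks. Since (H) includes permutations, replacing any letter of a word by a twin preserves its class.

For each pair of non-twins choose a word that distinguishes them, and concatenate these words into $w_0$. By (H), for every word $c$ over $V$,

$$w_0ci\sim w_0cj\quad\Longleftrightarrow\quad i\text{ and }j\text{ are twins}.\tag{12}$$

Suppose $c$ and $c'$ are twins letter by letter. Let $B$ be the twin class of a type $i$, and let $K$ be the common class of $w_0ci$ and $w_0c'i$. By (11) and (12),

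$$\lambda_B(\cdot\mid w_0c,\cdot)=u^K_{w_0c}=u^K_{w_0c'}=\lambda_B(\cdot\mid w_0c',\cdot).$$

Moving the times of $w_0$ to $t$ gives $\lambda_B(\cdot\mid c,\cdot)=\lambda_B(\cdot\mid c',\cdot)$. So the twin classes are the fibers of a merging. Because $\Theta$ is reduced, distinct types are never twins. The same argument applies to $\tilde V$.

**Step 4: a bijection of types.** For $k\ge1$, take a word $c$ in which each type of $V$ occurs $k|\tilde V|$ times. Its class is balanced, so it contains a word $\tilde c$ over $\tilde V$. For each $i\in V$, the pigeonhole principle gives $\sigma_k(i)\in\tilde V$ such that $(c_m,\tilde c_m)=(i,\sigma_k(i))$ at $k$ or more positions. By (H), $w\sim\sigma_k(w)$ for every word $w$ over $V$ of length at most $k$.

Some map $\sigma$ equals $\sigma_k$ for infinitely many $k$. Hence

$$w\sim\sigma(w)\quad\text{for every word }w\text{ over }V.\tag{13}$$

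If $\sigma(i)=\sigma(j)$, then $wi\sim\sigma(w)\sigma(i)\sim wj$ for all $w$, so $i=j$ by Step 3. Thus $\sigma$ is injective. Exchanging the models in this step gives $|\tilde V|\le|V|$, so $\sigma$ is a bijection. It preserves marks because $i\sim\sigma(i)$.

**Step 5: the intensities.** Fix $c$ and $i$, and let $K$ be the class of $w_0ci$. By (12), (13) and Step 3, each of the words $w_0cj$ and $\sigma(w_0c)\sigma(j)$ lies in $K$ exactly when $j=i$. Applying (11) to $w_0c\sim\sigma(w_0c)$ gives

$$\lambda_i(\cdot\mid w_0c,\cdot)=\lambda_{\sigma(i)}(\cdot\mid\sigma(w_0c),\cdot).$$

Move the times of $w_0$ to $t$. Then $\lambda_i(t\mid c,s)=\lambda_{\sigma(i)}(t\mid\sigma(c),s)$ for every history. ∎

### C.3 Proof of Theorem 3

Fix $B,B',c,c'$, and let $F=\lambda_B^\theta(\cdot\mid c,\cdot)-\lambda_{B'}^\theta(\cdot\mid c',\cdot)$. This is affine in $\theta$. There are three cases.

- If $B\ne B'$, some $\theta_i$ has coefficient $\pm1$.
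- Suppose $B=B'$, and a parent $j$ of some $i\in B$ occupies different positions in $c$ and $c'$. Then $\theta_{ij}$ has coefficient $\sum_m(\mathbf 1_{c_m=j}-\mathbf 1_{c'_m=j})\kappa(t-s_m)$, a nonzero analytic function.
- Otherwise $F\equiv0$, because each $\lambda_i^\theta$ depends only on the events of the parents of $i$.

In the first two cases, call the relevant coordinate $\vartheta$ and fix the others. Then $F=F_0+\vartheta F_1$ with $F_1$ nowhere flat. If $F$ is flat at $x$, choose a multi-index $\alpha$ with $\partial^\alpha F_1(x)\ne0$. Then $\vartheta$ is a critical value of the smooth function $-\partial^\alpha F_0/\partial^\alpha F_1$ on $\{\partial^\alpha F_1\ne0\}$. By Sard's theorem, such values form a null set. Fubini's theorem and a countable union show that almost every $\theta$ gives a tame model.

The perturbation creates no edge. An existing edge can vanish only on a proper affine subspace of parameters.

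If distinct types $j,k$ lie in one fiber of a merging, then

$$\Lambda(t\mid j,s)-\Lambda(t\mid k,s)+\Big(\sum_{i:\,j\to i}\theta_{ij}-\sum_{i:\,k\to i}\theta_{ik}\Big)\kappa(t-s)\equiv0.$$

Unless both types are childless, this confines $\theta$ to a null set. Conversely, two childless types with the same mark can always be merged. Theorem 2 completes the proof. ∎

### C.4 Proof of Theorem 4

Consider an equivalent model in the class. For $c\in\mathcal W_n$, let

$$\Lambda_c(a)=\sum_i\psi_i\Big(\sum_m\phi_{ic_m}(a_m)\Big),$$

with $i$ ranging over the types of the model of $c$. This function is entire in $a$. On $D_n^<$,

$$L_c(t,s)=W_c(s)\exp\Big(-\int_{s_n}^t\Lambda_c(u-s_1,\dots,u-s_n)\,du\Big),\qquad W_c(s)>0.$$

For a dense set of $s$, distinct functions $\Lambda_c$ take distinct values at $-s$. Their exponents are then entire in $t$ with nonconstant differences. Apply Lemma A.2 to (2), and then use continuity in $s$. It follows that the set of words with given marks and a given function $\Lambda_c$ is balanced.

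For $n=1$, the hypothesis now gives a unique surjection $\pi:\tilde V\to V$ with $\Lambda_k=\Lambda_{\pi(k)}$, and $\pi$ preserves marks. For general $n$, if $\Lambda_c=\Lambda_{c'}$, sending all $a_l$ except $a_m$ to $+\infty$ gives $\Lambda_{c_m}=\Lambda_{c'_m}$.

Each of these balanced sets therefore consists of one word $c\in V^n$ and its preimages under $\pi$. So $\pi(\tilde N)$ has the law of $N$. If $|\tilde V|\le p$, then $\pi$ is a bijection. The labeled law determines the intensities almost everywhere, and hence everywhere by continuity between events. ∎

## D Proof of Estimation Results

The bound $\lambda_i\le C(1+n)$ dominates the number of events in $[0,T)$ by a linear birth process. That number therefore has moments of all orders.

### D.1 Proof of Proposition 5.1

The log-likelihood of a record is continuous on the compact metrizable space $\mathcal K$, and its absolute value is at most $C'(1+n)^2$. By the uniform law of large numbers, almost surely every limit point of the estimators maximizes the expected log-likelihood. Its observed law thus has zero Kullback–Leibler divergence from the true one. Apply Theorem 2. ∎

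### D.2 Proof of Proposition 5.2

Fix a parameter direction, and denote differentiation along it by a dot. The labeled score

$$S_t=\sum_i\int_0^t\frac{\dot\lambda_i}{\lambda_i}\,(dN^i-\lambda_i\,du)$$

is a square-integrable martingale. The unlabeled score on $[0,t]$ is $\sum_c\dot L_c/\sum_cL_c=\mathbb E[S_t\mid O_{[0,t]}]$. So it vanishes whenever $S_T$ does.

Conversely, suppose the unlabeled score vanishes at $T$. By the tower property it vanishes at every $t$, and by continuity $\sum_c\dot L_c=0$ on every $\bar D_n$. Write $\Lambda_c=\Lambda(t\mid c,s)$. Differentiating (4) gives, for every polynomial $P$,

$$\sum_c\big(\dot L_c\,P(\Lambda_c)+L_c\,\dot\Lambda_c\,P'(\Lambda_c)\big)=0.$$

Distinct words have distinct functions $\Lambda_c$, as one sees by moving all but one event to time $t$. By tameness, their values are distinct on a dense set. At a point of that set, Hermite interpolation gives a polynomial $P$ that equals $1$ at one value, equals $0$ at the others, and has zero derivative at all of them. Hence every $\dot L_c$ vanishes there, and everywhere by continuity. Thus $S_T=0$. ∎
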